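# Joint Trimming in Vertical Federated Matrix Factorization: $s$ Parties Compose Like $\tilde\Theta(\sqrt s)$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In vertical federated learning (VFL), a user's ratings are spread over $s$ parties. Federated matrix factorization obtains per-user differential privacy (DP) by trimming each user at each party and composing over all parties. Its noise therefore grows like $\sqrt s$, even when every user is in fact active at only one party. This paper asks how well the parties can trim *jointly*, when each party's messages must be private against everyone else and the published result must be private per user.

We show that the effective number of parties is about $\sqrt s$. Under approximate DP, the optimal error grows like $s^{1/4}$, up to logarithms. Under pure DP, with constantly many ratings per user and a large polynomial number $n$ of users, it is $\Theta(\sqrt{s\ln n})$, where composition gives $s$. One extra round, in which each party sends one bit per user, attains both rates. The lower bounds hold for protocols with any number of rounds and with private channels.

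## 1 INTRODUCTION

Per-user privacy requires a bound on what one user can contribute. In matrix factorization (MF), this bound comes from *trimming*, which keeps at most $\theta$ ratings per user. A curator who holds the whole rating matrix can trim by counting. In VFL, nobody knows how many ratings a user has in total.

Li, Ding, Zhang, Li and Zhou [18] handle this in their algorithm `VFL-SGDMF` by trimming at each party separately. Their Theorem 4 then bounds the per-user loss by $\sqrt s$ times the loss of one party. This protects a user who reaches the cap at every party, and all users pay for that possibility.

The parties could instead try to find such users together and remove them. The search is limited by each party's own privacy guarantee. We determine how much it can achieve.

### 1.1 Coordination and Trust Model

There are $n$ users, $s$ parties and a coordination server. The analysis in [18] tracks two privacy losses, and we make them two separate requirements.

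**Party-level privacy.** Everything a party sends is $\epsilon_0$-DP with respect to a user's ratings at that party, even if the server and all other parties collude.

**Output privacy.** When everyone follows the protocol, the published result is $\epsilon$-DP with respect to all of a user's ratings.

In [18], the second guarantee is derived from the first, which forces $\epsilon_0\approx\epsilon/\sqrt s$. We also allow choices such as $\epsilon_0=\epsilon=1$. This is a relaxation: unpublished messages carry only the party-level guarantee and what follows from it by composition. The shuffle model distinguishes a local and a central guarantee in a similar way [13].

Both guarantees must hold for every rating matrix. Accuracy is required when no user has more than $\theta$ ratings, that is, when a curator's trimming would lose nothing.

### 1.2 Our Contributions

The table gives the error per item in estimating the sum of its ratings. Here $\epsilon_0=1$, and $n$ is a sufficiently large polynomial in $s\theta/\epsilon$.

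| Method | Approximate DP | Pure DP, constant $\theta$ |
|---|---|---|
| Trusted curator | $\tilde O(\sqrt\theta/\epsilon)$ | $O(1/\epsilon)$ |
| Local trimming and composition | $\tilde O(\sqrt{\theta}\,s^{1/2}/\epsilon)$ | $O(s/\epsilon)$ |
| **Optimal protocol (this paper)** | $\tilde\Theta(\sqrt\theta\,s^{1/4}/\epsilon)$ | $\Theta(\sqrt{s\ln n}/\epsilon)$ |

- Section 3 gives the protocol `VFL-JT`. Its trimming round can also precede gradient-based training, where it replaces $s$ by $\tilde O(\sqrt s/\epsilon_0)$ in the privacy accounting.
- Section 4 proves that the exponent $1/4$ is optimal. It also determines, up to logarithms, the optimal excess loss for fitting one-dimensional item embeddings.
- Section 5 proves a lower bound under pure DP that is tight up to constants, including the factor $\sqrt{\ln n}$.

The protocol is simple, and the main work is in the lower bounds. It is not enough to show that very active users cannot be identified, because a protocol might cancel their influence on average without identifying them.

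### 1.3 Related Work

Contribution bounding by a curator was analyzed in [1]. For users spread over several silos, the closest work besides [18] is ULDP-FL [17]. One of its baselines caps each user globally but sets aside the privacy cost of computing the cap. Its improved weighting protocol relies on cryptography and assumes no collusion. Our paper differs in two ways. 1) The search for heavy users is itself private against arbitrary collusion. 2) The resulting rates are proved optimal.

The closest lower bound is by Epasto, Lyu and Manurangsi [12]. They hide heavy users among light ones and use fingerprinting to show that capping needs memory. Their messages are short and need not be private, whereas ours are private and of any length. Other work on vertically split data concerns inner products [20], pattern counting [8] and regression [2]. Those statistics combine columns of different parties. Ours can be computed locally, and only the privacy requirement couples the parties. Party-level privacy is related to per-attribute privacy [14]. To our knowledge, the rates above are new.

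We borrow several tools: the one-bit randomizer [9], fingerprinting [6, 7, 11], simulation from randomized response [16, 19, 22], the polynomial method [21], packing [15], and the conditioning argument of correlation rounding [3].

## 2 BACKGROUND

### 2.1 Matrix Factorization

The rating matrix is $\mathbf X\in([0,1]\cup\{\perp\})^{n\times m}$, with observed entries $\Omega$. Party $k$ holds the columns in $\mathbb F_k$, where $|\mathbb F_k|\ge\theta$. The loss of user embeddings $U$ and item embeddings $V$ is

$$\mathcal L(\mathbf X,U,V)=\frac1{|\Omega|}\sum_{(i,j)\in\Omega}(\mathbf X_{ij}-\langle u_i,v_j\rangle)^2 .$$

The *item sums* are $c_j(\mathbf X)=\sum_{i:(i,j)\in\Omega}\mathbf X_{ij}$. Up to scaling, they form the item gradient at $V=0$ when every user embedding is the scalar $1$.

### 2.2 Differential Privacy

Two distributions are $(\epsilon,\delta)$-*close* if each gives every event at most $e^\epsilon$ times the probability that the other gives it, plus $\delta$. Two matrices are *neighbors* if one arises from the other by setting a row to $\perp$. The same definition applies to a party's submatrix.

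A *protocol* is run by the parties and the server, which has no input. Participants have independent private coins and may use private channels. The number of messages is finite but arbitrary, and the messages and output range over finite sets.

**Definition 1.** *A protocol is $(\epsilon_0,\epsilon,\delta)$-private if:*

1. *for every party, every two neighboring inputs of that party, and every adversary controlling all other participants, the adversary's two views are $(\epsilon_0,\delta)$-close; and*
2. *the outputs of honest executions on neighboring matrices are $(\epsilon,\delta)$-close.*

Throughout, $s\ge4$, $n\ge2$, $\epsilon,\epsilon_0\in(0,1]$ and $\delta\in[0,1/2]$.

**Standard mechanisms.** Laplace noise of scale $\Delta_1/\epsilon$ gives $(\epsilon,0)$-DP at $\ell_1$ sensitivity $\Delta_1$. Gaussian noise of variance $2\Delta_2^2\ln(1.25/\delta)/\epsilon^2$ gives $(\epsilon,\delta)$-DP at $\ell_2$ sensitivity $\Delta_2$ [10].

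A Gaussian mechanism of variance $\nu^2$ has *concentrated-DP cost* $\Delta_2^2/(2\nu^2)$. Costs add under adaptive composition, and total cost $\rho$ implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP [5].

**Randomized response.** For a bit $x$, $\mathsf{RR}_{\epsilon_0}(x)$ equals $x$ with probability $e^{\epsilon_0}/(1+e^{\epsilon_0})$ and equals $1-x$ otherwise. The variant $\mathsf{RR}_{\epsilon_0,\delta}(x)$ outputs a special symbol revealing $x$ with probability $\delta$, and otherwise outputs $\mathsf{RR}_{\epsilon_0}(x)$.

**Proposition 1 (Simulation [19, 22]).** *Let $\mathsf M^0,\mathsf M^1$ be interactive algorithms with finite communication, such that every adversary's two views are $(\epsilon_0,\delta)$-close. Then there is an interactive algorithm $\mathsf S$ such that, for $x\in\{0,1\}$, every adversary's view has the same law against $\mathsf M^x$ as against $\mathsf S(\mathsf{RR}_{\epsilon_0,\delta}(x))$.*

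## 3 JOINT TRIMMING

### 3.1 Problem Formulation

A matrix is $\theta$-*light* if every row has at most $\theta$ observed ratings. The *error* of a protocol with output $y\in\mathbb R^m$ is

$$\max_{\theta\text{-light }\mathbf X}\ \max_{j\in[m]}\ \sqrt{\mathbb E\,(y_j-c_j(\mathbf X))^2}.$$

Let $\sigma^*$ be the infimum of the error over all $(\epsilon_0,\epsilon,\delta)$-private protocols. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\ln(n/\delta)$.

### 3.2 Private Trimming in VFL: `VFL-JT`

Let $L=\ln(2n/\delta)$ if $\delta>0$, and $L=\ln(2n/\epsilon)$ if $\delta=0$. Set

$$\lambda=\tanh(\epsilon_0/4),\qquad \tau=\frac{4\sqrt{sL}}{\lambda},\qquad K=\min\{s,\tau\}.$$

Since $\epsilon_0/5\le\lambda\le\epsilon_0/4$, we have $K=\Theta(\min\{s,\sqrt{sL}/\epsilon_0\})$.

- *[Stage 1]: local trimming.* Party $k$ keeps the first $\theta$ ratings of each user. Let $w_{ik}\in[0,1]$ be the number kept for user $i$, divided by $\theta$.
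- *[Stage 2]: joint trimming.* For each user $i$, party $k$ sends an independent sign $B_{ik}\in\{\pm1\}$ with mean $\lambda(2w_{ik}-1)$. The server computes $\hat w_i=\sum_k(1+B_{ik}/\lambda)/2$ and flags $i$ if $\hat w_i>\tau/2$. All parties set the flagged rows to $\perp$.
- *[Stage 3]: release.* Each party adds independent noise to its item sums and rounds them to the nearest integer in $[0,n]$. The noise is Gaussian with variance $2\theta K\ln(1.25/\delta)/\epsilon^2$ if $\delta>0$, and Laplace with scale $\theta K/\epsilon$ if $\delta=0$. The server publishes these sums only.

### 3.3 Analysis of Privacy Guarantee

A light user is rarely flagged, and a user who keeps more than $\theta K$ ratings rarely escapes. The escape probability decays faster than the user's likelihood ratio grows, so even pure DP is preserved.

**Theorem 1 (Upper bound).** *If $\epsilon_0\ge2\epsilon/\sqrt s$, then `VFL-JT` is $(\epsilon_0,\epsilon,\delta)$-private. Its error is $O(\sqrt{\theta K\ln(1/\delta)}/\epsilon)$ for $\delta>0$, and $O(\theta K/\epsilon)$ for $\delta=0$.*

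**Composition across parties.** Stage 3 can be replaced by a training algorithm. Suppose that training accesses the trimmed data only through local Gaussian mechanisms and makes no other use of Stage 2. Suppose also that their sensitivity bounds are proportional to the user's number of ratings at the party. Full-batch `VFL-SGDMF` with embedding clipping has this form.

**Corollary 1.** *Let $\delta>0$, and suppose training costs each party at most $\rho$ for a user with $\theta$ ratings there. Then the entire training transcript is per-user $(K\rho+2\sqrt{K\rho\ln(1/\delta)},\delta)$-DP.*

Without Stage 2, this accounting has $s$ in place of $K$. Both proofs are in Appendix A.

## 4 OPTIMALITY UNDER APPROXIMATE PRIVACY

Put $K_0=\min\{s,\sqrt s/\epsilon_0\}$, and designate $\theta$ items at each party. Let $\mathcal X_M$ be the family of matrices in which each party has exactly $M$ users, and these $s$ groups are disjoint. Each of these users gives a rating in $\{0,1\}$ to every designated item of their party. All other entries are unobserved, so these matrices are $\theta$-light.

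**Theorem 2 (Approximate DP).** *Let $M\ge10^4$, $n>sM$ and $\delta\le1/(sM^2)$. Suppose that on every matrix in $\mathcal X_M$, an $(\epsilon_0,\epsilon,\delta)$-private protocol has mean squared error at most $\sigma^2$, averaged over the designated items. Then, for an absolute constant $c>0$,*

$$\sigma\ge c\,\min\left\{M,\ \frac{\sqrt{\theta K_0}}{\epsilon\ln M}\right\}.$$

The proof, in Appendix B, adds a user who is active at each party with probability $\gamma$. It studies that user's average influence $W(\gamma)$ per rating. Accuracy makes $W(0)$ large, while output privacy makes $W(\gamma)$ decay like $\gamma^{-1/2}$. Party-level privacy makes $W$ nearly a polynomial of logarithmic degree for $\gamma$ up to about $K_0/s$. Such a polynomial cannot decay quickly.

**Corollary 2 (Optimal rates).** *Let $\epsilon_0\ge2\epsilon/\sqrt s$ and $0<\delta\le1/n^2$.*

1. *If $n>s\max\{10^4,\lceil\sqrt{\theta K_0}/\epsilon\rceil\}$, then*
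$$\sigma^*=\tilde\Theta\left(\frac{\sqrt\theta}{\epsilon}\min\left\{\sqrt s,\ \frac{s^{1/4}}{\sqrt{\epsilon_0}}\right\}\right).$$
2. *Let $m=s\theta$, $M\ge10^4$ and $n>sM$. Fix every user embedding to the scalar $1$, and consider $\theta$-light matrices with at least $M$ ratings per item. Among $(\epsilon_0,\epsilon,\delta)$-private protocols that output $V$, the optimal worst-case value of $\mathbb E\,\mathcal L(\mathbf X,U,V)-\min_{V'}\mathcal L(\mathbf X,U,V')$ is*
$$\tilde\Theta\left(\min\left\{1,\ \frac{\theta K_0}{\epsilon^2M^2}\right\}\right).$$

Thus local trimming is optimal up to logarithms at the calibration $\epsilon_0\approx\epsilon/\sqrt s$ of [18]. Joint trimming improves on it once $\epsilon_0$ is well above $1/\sqrt s$.

## 5 OPTIMALITY UNDER PURE PRIVACY

**Theorem 3 (Pure DP).** *There are absolute constants $c,C>0$ such that, if $\delta=0$ and $n\ge(Cs^2/\epsilon)^{16}$, then*

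$$\sigma^*\ge\frac c\epsilon\,\min\left\{s,\ \frac{\sqrt{s\ln n}}{\epsilon_0}\right\}.$$

In this range $L=O(\ln n)$. So Theorem 1 matches the bound up to a constant factor whenever $\theta$ is constant and $\epsilon_0\ge2\epsilon/\sqrt s$.

A packing argument needs many heavy users, and accuracy is not promised on matrices that contain them. Appendix C shows that the protocol is accurate on suitable random ones anyway. Among enough other users, it cannot distinguish one user active at about $\sqrt{s\ln n}/\epsilon_0$ random parties from that many separate users.

## 6 CONCLUSION

Private coordination reduces the effective number of parties from $s$ to about $\sqrt s$, and further interaction cannot improve this exponent. The gain is asymptotic. With our unoptimized constants it begins at thousands of parties, far more than in the experiments of [18]. The lower bounds do not apply to computational privacy or to protocols with a trusted setup. The exact logarithmic factors under approximate DP, and the dependence on growing $\theta$ under pure DP, remain open.

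## A PROOFS FOR `VFL-JT`

Let $w_i=\sum_kw_{ik}\le s$. The estimate $\hat w_i$ has mean $w_i$ and is a sum of $s$ independent terms, each in an interval of length $1/\lambda$. We have $\tau\ge4$ and $\lambda^2\tau^2=16sL$. Also, $w_i>K$ forces $K=\tau$. Hoeffding's inequality, with deviations $\tau/4$ and $w_i/2$ respectively, gives

$$\Pr[i\text{ is flagged}]\le e^{-2L}\quad\text{if }w_i\le1,\tag{1}$$

$$\Pr[i\text{ is not flagged}]\le e^{-8Lw_i^2/K^2}\le e^{-8Lw_i/K}\quad\text{if }w_i>K.\tag{2}$$

### A.1 Proof of Theorem 1

*Party-level privacy.* The signs are $(\epsilon_0/2)$-DP because $(1+\lambda)/(1-\lambda)=e^{\epsilon_0/2}$. For any flagged set, a party's sums have $\ell_1$ sensitivity at most $\theta$ and $\ell_2$ sensitivity at most $\sqrt\theta$. Its last message is therefore $(\epsilon/\sqrt K,\delta)$-DP.

By composition, it suffices to check that $\epsilon/\sqrt K\le\epsilon_0/2$. If $K=s$, this is the hypothesis. If $K=\tau$, then $\epsilon_0^2K\ge16\epsilon_0\sqrt s\ge32\epsilon\ge4\epsilon^2$.

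*Output privacy.* Let $\mathbf X$ arise from $\mathbf X'$ by emptying row $i$, and compute $w_i$ in $\mathbf X'$. Condition on the other users' flags, which have the same law under both inputs and are independent of the flag of $i$.

Let $P$ be the output law on $\mathbf X$. The law on $\mathbf X'$ is $(1-q)P+qP'$, where $q$ is the probability that $i$ is not flagged. Before rounding, $P'$ is a shift of $P$ by a vector with $\ell_1$ norm at most $\theta w_i$ and $\ell_2$ norm at most $\sqrt{\theta w_i}$. There are three cases.

- If $w_i\le K$, then $P'$ is $(\epsilon,\delta)$-close to $P$, and so is the mixture.
- If $w_i>K$ and $\delta>0$, then $q\le\delta$ by (2).
- If $w_i>K$ and $\delta=0$, then $P'/P\le e^{w_i/K}$. By (2) and $L\ge1$, the ratio of the mixture to $P$ lies in $[1-e^{-8L},1+e^{-7L}]$. This interval is contained in $[1-\epsilon/2,1+\epsilon/2]\subseteq[e^{-\epsilon},e^\epsilon]$.

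*Error.* On a light matrix, Stage 1 removes nothing. By (1), the number $F$ of flagged users is a sum of independent indicators with total mean at most $1$. Hence $\mathbb EF^2\le2$. The error of each item is at most $F+|\text{noise}|+1/2$, which gives both bounds. ∎

### A.2 Proof of Corollary 1

Use the same mixture, with $P$ and $P'$ now the laws of the training transcript. If $w_i\le K$, the total cost between them is at most $\rho\sum_kw_{ik}^2\le K\rho$. If $w_i>K$, then $q\le\delta$. ∎

## B PROOFS FOR APPROXIMATE PRIVACY

### B.1 Preliminaries

We may assume $\sigma\le M/20$, since otherwise Theorem 2 holds. We may also clip each output to $[0,M]$, which preserves privacy and does not increase the error on $\mathcal X_M$. Below, $j$ ranges over the designated items.

Draw independent biases $\mu_j$ uniformly from $[0,1]$. Choose distinct uniformly random rows for $M$ users at each party and for one target user $i^*$. Form $\mathbf X\in\mathcal X_M$ by drawing each observed rating of item $j$ independently from $\mathrm{Ber}(\mu_j)$, leaving row $i^*$ empty. Draw further independent ratings $z_j\sim\mathrm{Ber}(\mu_j)$, and write $\omega=(\mu,\mathbf X,i^*,z)$.

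For $x\in\{0,1\}^s$, let $\mathbf X^x$ be $\mathbf X$ with the ratings $z_j$ inserted in row $i^*$ at the parties with $x_k=1$. Let $y^x$ be the output on $\mathbf X^x$. Define

$$A_k(y)=\sum_{j\in\mathbb F_k}(z_j-\mu_j)\bigl(y_j-c_j(\mathbf X)\bigr),\qquad W(\gamma)=\frac1{s\theta}\sum_k\mathbb E\,A_k(y^x).$$

In the $k$-th expectation, $x_k=1$ and the other bits are independent $\mathrm{Ber}(\gamma)$. Note that $|A_k|\le\theta M$.

**Lemma 1 (Accuracy).** $W(0)\ge1/10$.

**Lemma 2 (Output privacy).** *For $0<\gamma\le1$, we have $|W(\gamma)|\le\epsilon\sigma/\sqrt{\gamma s\theta}+2\delta M$.*

**Lemma 3 (Party-level privacy).** *There is a real polynomial $\widetilde W$ with $|W-\widetilde W|\le2s\delta M$ on $[0,1]$ and $|\widetilde W(\zeta)|\le M\exp(s\epsilon_0^2|\zeta|^2)$ for all $\zeta\in\mathbb C$.*

### B.2 Proof of Theorem 2

Let $r=1/(\epsilon_0\sqrt s)$, $\gamma_0=\min\{1,r/2\}$ and $D=\lceil2\log_2M\rceil$. By Lemma 3 and Cauchy's estimate on the circle $|\zeta|=r$, the coefficient of $\zeta^d$ in $\widetilde W$ has absolute value at most $eMr^{-d}$.

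Let $W_D$ be the truncation of $\widetilde W$ to degree $D$. On $[0,\gamma_0]$ it differs from $\widetilde W$ by at most $eM2^{-D}\le e/M$. The three lemmas and $\delta\le1/(sM^2)$ now give

$$W_D(0)\ge\frac1{10}-\frac2M,\qquad |W_D(\gamma)|\le\frac{\epsilon\sigma}{\sqrt{\gamma s\theta}}+\frac6M\quad(0<\gamma\le\gamma_0).$$

Bernstein's inequality [4] states that a real polynomial $h$ of degree at most $d$ satisfies $|h'(0)|\le d\max_{[-1,1]}|h|$. Applying it to $h(u)=u\,W_D(\gamma_0u^2)$ gives

$$\frac1{10}-\frac2M\le(2D+1)\left(\frac{\epsilon\sigma}{\sqrt{\gamma_0s\theta}}+\frac6M\right).$$

For $M\ge10^4$, we have $(2+6(2D+1))/M\le1/20$. Since $\gamma_0s\ge K_0/2$, it follows that

$$\sigma\ge\frac{\sqrt{\theta K_0/2}}{20\,\epsilon\,(2D+1)}.$$

This is the claimed bound. ∎

### B.3 Proof of Lemma 1

This is a form of the fingerprinting lemma [6, 11]. Fix $k$ and $j\in\mathbb F_k$. Let $x$ be the $k$-th unit vector, and put $N=M+1$ and $C_j=c_j(\mathbf X^x)$.

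Given $\mathbf X^x$, the target is uniform among the $N$ users of party $k$. Thus $z_j$ has conditional mean $C_j/N$, while $\mu_j$ has conditional mean $(C_j+1)/(N+2)$. The output is independent of $(z_j,\mu_j)$ given $\mathbf X^x$. Also, $\mathbb E[(z_j-\mu_j)c_j(\mathbf X)]=0$. Hence

$$\mathbb E\bigl[(z_j-\mu_j)(y^x_j-c_j(\mathbf X))\bigr]=\frac{\mathbb E[y_j^x(2C_j-N)]}{N(N+2)}.$$

The count $C_j$ is uniform on $\{0,\dots,N\}$. Therefore $\mathbb E[C_j(2C_j-N)]=N(N+2)/6$ and $\mathbb E(2C_j-N)^2=N(N+2)/3$. By Cauchy–Schwarz, the right side above is at least

$$\frac16-\frac{\sqrt{\mathbb E(y^x_j-C_j)^2}}{\sqrt3\,M}.$$

Let $\sigma_j^2=\mathbb E(y_j^0-c_j(\mathbf X))^2$, whose average over $j$ is at most $\sigma^2$. Output privacy gives

$$\mathbb E(y_j^x-c_j(\mathbf X))^2\le e\sigma_j^2+\delta M^2\le e\sigma_j^2+1.$$

Since $|C_j-c_j(\mathbf X)|\le1$, averaging over $j$ yields

$$W(0)\ge\frac16-\frac{\sqrt e\,\sigma+2}{\sqrt3\,M}\ge\frac1{10},$$

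using $\sigma\le M/20$ and $M\ge10^4$. ∎

### B.4 Proof of Lemma 2

Draw all bits of $x$ independently from $\mathrm{Ber}(\gamma)$, and put $S(y)=\sum_kx_kA_k(y)$. Then $\mathbb E\,S(y^x)=\gamma s\theta\,W(\gamma)$.

Given $(\mu,\mathbf X,x,y^0)$, the variables $z_j-\mu_j$ are independent and centered, with variance at most $1/4$. So $\mathbb E\,S(y^0)=0$ and $\mathbb E\,S(y^0)^2\le\gamma s\theta\sigma^2/4$.

For fixed $(\omega,x)$, the matrices $\mathbf X^x$ and $\mathbf X$ are equal or neighbors, and $|S|\le\theta M\sum_kx_k$. Apply output privacy to the positive and negative parts of $S$, and then average over $(\omega,x)$:

$$|\mathbb E\,S(y^x)-\mathbb E\,S(y^0)|\le(e^\epsilon-1)\,\mathbb E|S(y^0)|+2\delta\gamma s\theta M\le\epsilon\sigma\sqrt{\gamma s\theta}+2\delta\gamma s\theta M.$$

Divide by $\gamma s\theta$. ∎

### B.5 Proof of Lemma 3

For fixed $\omega$, party $k$ has two possible inputs, which are neighbors and are indexed by $x_k$. Replace the parties one at a time by the simulators of Proposition 1, treating the rest of the system as the adversary. This expresses $y^x$ as a randomized function $\Phi_\omega$, not depending on $x$, of independent samples $\mathsf{RR}_{\epsilon_0,\delta}(x_k)$.

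Replacing these samples by $b_k=\mathsf{RR}_{\epsilon_0}(x_k)$ changes the output law by at most $s\delta$ in total variation. Define $\widetilde W$ like $W$, with $\Phi_\omega(b)$ in place of $y^x$. The first claim follows.

Let $P_0$ and $P_1$ be the laws of $\mathsf{RR}_{\epsilon_0}(0)$ and $\mathsf{RR}_{\epsilon_0}(1)$. Put $a_k(b)=\mathbb E\,A_k(\Phi_\omega(b))/\theta$, which lies in $[-M,M]$. Then

$$\widetilde W(\zeta)=\frac1s\sum_k\sum_{b\in\{0,1\}^s}a_k(b)\,P_1(b_k)\prod_{l\ne k}\bigl((1-\zeta)P_0(b_l)+\zeta P_1(b_l)\bigr).$$

Under $P_0$, the variable $P_1/P_0-1$ has mean zero and variance $4\sinh^2(\epsilon_0/2)\le2\epsilon_0^2$. For every complex $\zeta$, Cauchy–Schwarz therefore gives

$$\sum_{u\in\{0,1\}}|(1-\zeta)P_0(u)+\zeta P_1(u)|\le\sqrt{1+2\epsilon_0^2|\zeta|^2}\le e^{\epsilon_0^2|\zeta|^2}.$$

Multiplying over $l\neq k$ proves the second claim. ∎

### B.6 Proof of Corollary 2

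In both parts, $n>sM$ and $\delta\le1/n^2$ imply $\delta\le1/(sM^2)$. Part 1 follows from Theorems 1 and 2 with $M=\max\{10^4,\lceil\sqrt{\theta K_0}/\epsilon\rceil\}$, because $K=O(K_0\sqrt L)$.

For Part 2, let $n_j$ be the number of ratings of item $j$. The excess loss equals

$$\frac1{|\Omega|}\sum_jn_j(v_j-c_j/n_j)^2.$$

On $\mathcal X_M$, this is $M^{-2}$ times the mean squared error of $y_j=Mv_j$. Theorem 2 gives the lower bound.

For the upper bound, let Stage 3 also release noisy counts $\hat n_j$. This doubles the squared sensitivities, so we double the noise variance. Output $v_j=y_j/\hat n_j$ clipped to $[0,1]$, or $0$ if $\hat n_j=0$. Then

$$|v_j-c_j/n_j|\le\frac{2(|y_j-c_j|+|\hat n_j-n_j|)}{n_j}.$$

Indeed, this is trivial if $|\hat n_j-n_j|\ge n_j/2$, and otherwise it follows from $\hat n_j\ge n_j/2$ and $c_j\le n_j$. Since $n_j\ge M$, the expected excess loss is $O(\theta K\ln(1/\delta)/(\epsilon M)^2)$. It is also at most $1$. ∎

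## C PROOFS FOR PURE PRIVACY

### C.1 Preliminaries

The following lemma says that a private transcript barely reveals whether the parties' lists share an entry.

**Lemma 4 (Hidden common label).** *Let $I_1,\dots,I_r\in[n]^{M+1}$ be lists of labels. Let $t$ take values in a finite set, with $\Pr[t\mid I]=\prod_kq_k(t,I_k)$. Suppose each $q_k(t,\cdot)$ is positive and symmetric, and changes by a factor of at most $e^\beta$ when one label changes, where $\beta\le1/10$.*

*Under $P$, all labels are independent and uniform. Under $Q$, the first labels of all lists equal one uniform label, and the remaining labels are independent and uniform. Then the laws of $t$ satisfy*

$$\mathrm{TV}(P_t,Q_t)^2\le\frac{r\,e^{4r\beta^2}}{\sqrt M}.$$

### C.2 Proof of Theorem 3

Consider a private protocol with error $\sigma$. We use one item per party and only the rating $1$, so party $k$'s input is a set of rows $Y_k\subseteq[n]$. Let $y\in\mathbb R^s$ be the output on these items.

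We may assume $\sigma\le s/\epsilon$, since otherwise the theorem holds. We also have $\sigma\ge1/4$. To see this, take two neighbors with item sums $0$ and $1$. On one of them, the output errs by at least $1/2$ with probability at least $1/(1+e)>1/4$.

Set

$$\gamma=\frac1{180}\min\left\{1,\frac{\sqrt{\ln n}}{\epsilon_0\sqrt s}\right\},\qquad M=\lceil n^{1/3}\rceil,\qquad g=\left\lceil\frac{2000\sigma}\gamma\right\rceil.$$

Then $\gamma\ge1/(180\sqrt s)$ and $g\le2001\sigma/\gamma=O(s^{3/2}/\epsilon)$.

**Step 1: the inputs.** Draw a secret $v$ uniformly from $\{0,1\}^s$. Every party receives $M$ independent uniform *cover labels* in $[n]$. A party with $v_k=1$ also receives $g$ *extra labels*. Each party keeps each of its labels independently with probability $\gamma$, and $Y_k$ is the set of kept labels. Let $T_k$ count all its kept labels and $Z_k$ its kept cover labels, both with multiplicity.

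We define hybrids $H_0,\dots,H_g$. In $H_j$, each of the first $j$ extra labels is one uniform label shared by all parties with $v_k=1$. The other extra labels are independent and uniform.

**Step 2: adjacent hybrids are close.** Let $t$ consist of all messages and the output. Because the participants' coins are independent, the law of $t$ factors as

$$\Pr[t\mid Y]=\pi_0(t)\prod_k\pi_k(t,Y_k).$$

By pure party-level privacy, the support of $t$ does not depend on $Y$. On this support, adding or removing one row of $Y_k$ changes $\pi_k$ by a factor of at most $e^{\epsilon_0}$.

To compare $H_{j-1}$ with $H_j$, condition on the following:

- the secret $v$, and all labels and keep decisions of the parties with $v_k=0$;
- all extra labels other than the $j$-th, with their keep decisions;
- for each party with $v_k=1$, the number $N_k$ kept among its $M$ cover labels and its $j$-th extra label.

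These variables have the same law in both hybrids and determine $T$. They are independent of the values of the remaining labels. Party $k$ keeps a uniformly random $N_k$-subset of its remaining $M+1$ positions. Averaging $\pi_k$ over this subset gives a positive symmetric function $q_k$ of those labels. Factors that depend only on $t$ can be absorbed into one of the $q_k$.

Suppose $\gamma_k:=N_k/(M+1)\le2\gamma$, and fix one position. If $N_k=0$, then $q_k$ does not depend on the labels. Otherwise, write $q_k=(1-\gamma_k)A+\gamma_kA'$, where $A$ and $A'$ are the averages given that this position is dropped or kept. The value $A$ does not depend on the label at this position.

The two random subsets can be coupled to differ by one swap, so $e^{-2\epsilon_0}\le A'/A\le e^{2\epsilon_0}$. Convexity and $e^{2\epsilon_0}-1\le7\epsilon_0$ then give

$$e^{-2\gamma_k\epsilon_0}\le q_k/A\le e^{7\gamma_k\epsilon_0}.$$

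Thus Lemma 4 applies to the parties with $v_k=1$, with $\beta=18\gamma\epsilon_0\le1/10$. (If there are no such parties, the hybrids coincide.) Since $s\beta^2\le(\ln n)/100$, its bound is at most $s\,n^{1/25-1/6}\le s\,n^{-1/8}$.

By Chebyshev's inequality, some $\gamma_k$ exceeds $2\gamma$ with probability at most $s/(\gamma M)$. Summing over the hybrids, the laws of $(y,T)$ under $H_0$ and $H_g$ are within total variation distance

$$\eta_1=g\left(\sqrt s\,n^{-1/16}+\frac s{\gamma M}\right).$$

**Step 3: accuracy transfers.** Under $H_0$, two labels coincide with probability at most $\eta_2=s^2(M+g)^2/n$. Since $n^{1/16}\ge Cs^2/\epsilon$ and $g=O(s^{3/2}/\epsilon)$, a sufficiently large $C$ ensures $\eta_1+\eta_2\le1/20$.

If no labels coincide, the matrix is $1$-light and has item sums $T$. Markov's inequality and Step 2 therefore give

$$\Pr_{H_g}\bigl[\|y-T\|_2^2\le20s\sigma^2\bigr]\ge1-\tfrac1{20}-\eta_1-\eta_2\ge0.9.$$

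Let $h=g\gamma$, so that $h\ge2000\sigma\ge500$. Each $T_k-Z_k$ is binomial with mean $hv_k$, so $\mathbb E\|T-Z-hv\|_2^2\le sh$. By Markov's inequality again, with probability at least $0.8$ under $H_g$,

$$\left\|\frac{y-Z}h-v\right\|_2\le\sqrt s\left(\frac{\sqrt{20}}{2000}+\sqrt{\frac{10}{500}}\right)\le0.15\sqrt s.$$

On this event, rounding $(y-Z)/h$ to $\{0,1\}^s$ recovers all but at most $s/10$ bits of $v$.

**Step 4: packing.** Under $H_g$, the matrix differs in at most $g$ rows from the matrix built from the kept cover labels alone. The two are joined by at most $2g$ neighbor steps.

Let $y^\circ$ be the output on the cover matrix. The pair $(y^\circ,Z)$ is independent of $v$. By Hoeffding's inequality, the same decoder applied to $(y^\circ,Z)$ succeeds with probability at most $e^{-0.32s}$.

Apply output privacy $2g$ times for each fixed choice of $v$, labels and keep decisions, and then average. This gives $0.8\le e^{2g\epsilon-0.32s}$. As $s\ge4$, we obtain $g\ge s/(8\epsilon)$. Hence

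$$\sigma\ge\frac{\gamma g}{2001}\ge\frac{\gamma s}{16008\,\epsilon},$$

which is the claimed bound. ∎

### C.3 Proof of Lemma 4

Under $P$, the lists are independent given $t$, and each is exchangeable given $t$. Write $I_{k,<l}$ for the first $l-1$ labels of list $k$, and $I_{<l}$ for these prefixes of all lists. Define

$$f_{k,l}(a)=n\,P[I_{k,l}=a\mid t,I_{k,<l}]\qquad(l\le M+1),$$

$$f_{k,l}(a,b)=n^2\,P[I_{k,l}=a,\ I_{k,l+1}=b\mid t,I_{k,<l}]\qquad(l\le M).$$

The hypothesis on $q_k$ gives $f_{k,l}(a)\in[e^{-\beta},e^\beta]$.

For $S\subseteq[r]$, the product $\prod_{k\in S}f_{k,l}(a)$ is a likelihood ratio. It compares the law of $(t,I_{<l})$ when position $l$ is fixed to $a$ in the lists of $S$ with its law under $P$. The same holds for pairs of positions. Therefore, for all $a,b$ and $S$,

$$\mathbb E_P\prod_{k\in S}f_{k,l}(a)=1,\qquad \mathbb E_P\prod_kf_{k,l}(a,b)=1.\tag{3}$$

From now on, $\mathbb E$ and the $L^2$ norm $\|\cdot\|$ average over $P$ and over independent uniform $a,b\in[n]$.

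**Step 1: a moment bound.** Since $\beta\le1/10$, every $u\in[e^{-\beta},e^\beta]$ satisfies $u^4\le1+4(u-1)+8\beta^2$. Multiply these inequalities over $k\in S$, with $u=f_{k,l}(a)$. The resulting upper bound is multilinear, so (3) gives

$$\mathbb E\prod_{k\in S}f_{k,l}(a)^4\le(1+8\beta^2)^{|S|}\le e^{8r\beta^2}.\tag{4}$$

**Step 2: reduction to pair correlations.** By symmetry, moving the common label to position $l\le M$ does not change the law $Q_t$. The likelihood ratio of $(t,I_{<l})$ is then

$$R_l=\frac1n\sum_a\prod_kf_{k,l}(a).$$

Data processing, Cauchy–Schwarz and the second identity in (3) give

$$\mathrm{TV}(P_t,Q_t)^2\le\mathbb ER_l^2-1=\mathbb E\Bigl[\prod_kf_{k,l}(a)f_{k,l}(b)-\prod_kf_{k,l}(a,b)\Bigr].$$

For positive numbers $u_k,v_k$, we have $\prod_k(v_k/u_k)\ge1-\sum_k|1-v_k/u_k|$. Equivalently,

$$\prod_ku_k-\prod_kv_k\le\sum_k|u_k-v_k|\prod_{k'\ne k}u_{k'}.$$

Put $\Delta_{k,l}=f_{k,l}(a,b)-f_{k,l}(a)f_{k,l}(b)$. Applying the last inequality, then Cauchy–Schwarz twice, and then (4), we obtain

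$$\mathrm{TV}(P_t,Q_t)^2\le e^{4r\beta^2}\sum_k\|\Delta_{k,l}\|\qquad\text{for every }l\le M.\tag{5}$$

**Step 3: averaging over positions.** The conditional law of $I_{k,l}$ is $f_{k,l}(\cdot)/n$. When $I_{k,l}=a$, we have $f_{k,l+1}(b)=f_{k,l}(a,b)/f_{k,l}(a)$. Since $f_{k,l}(a)\le e^\beta$, it follows that

$$\|\Delta_{k,l}\|^2\le e^\beta\,\mathbb E\bigl(f_{k,l+1}(b)-f_{k,l}(b)\bigr)^2.$$

By exchangeability, $f_{k,l}(b)=n\,P[I_{k,M+1}=b\mid t,I_{k,<l}]$. For each $b$, this is a martingale in $l$ with mean $1$ and values in $[e^{-\beta},e^\beta]$. Its increments are orthogonal, so

$$\sum_{l=1}^M\|\Delta_{k,l}\|^2\le e^\beta(e^\beta-1)^2\le1.$$

The average of $\|\Delta_{k,l}\|$ over $l$ is therefore at most $M^{-1/2}$. Averaging (5) over $l$ proves the lemma. ∎
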